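# Dictionary Selection via Perspective Surrogates with Optimal Approximation Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Dictionary selection asks for $k$ of $n$ candidate atoms that explain as much of a data set as possible when each data point may use only $s$ of them. Its objective is not submodular. The known approximation ratios either are quadratic in the smallest restricted eigenvalue of the atoms or degrade with the largest one. We determine the optimal ratio as $s$ grows. If $\lambda_r$ is the smallest eigenvalue of an $r\times r$ principal submatrix of the Gram matrix, this ratio is
$$\frac{\lambda_s}{1+\lambda_s-\lambda_{2s}}.$$
Our algorithm, `PerSel`, rounds a perspective surrogate of the objective. It attains this ratio up to a factor $1-O(\sqrt{\log s/s})$, in polynomial time for each fixed $s$. In time polynomial also in $s$, it attains the same guarantee with $\lambda_r$ in place of $\lambda_{2s}$, up to a further factor $1-O(s/r)$. It also attains $(1-1/e)\lambda_s/(1+\lambda_s)$ for every $s$. We prove a matching NP-hardness result by a reduction from 2-to-1 games.

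## 1 Introduction

A sparse representation is only as good as the dictionary behind it. In *dictionary selection*, introduced by Krause and Cevher (2010), the dictionary is chosen from a finite pool of candidate atoms. The pool may be a union of wavelet and cosine bases, as in image processing, or the data themselves, as in summarization. No generative model is assumed, and an algorithm is compared with the best dictionary in the pool.

Existing algorithms are greedy, and their guarantees depend on the conditioning of small sets of atoms. Let $\lambda_r$ and $\Lambda_r$ be the smallest and largest restricted eigenvalues of order $r$. Krause and Cevher (2010) proved additive guarantees for incoherent atoms. Das and Kempe (2011) obtained the ratio $(1-1/e)\lambda_s/\Lambda_s$. Fujii and Soma (2018) obtained $\kappa^2(1-e^{-1/\kappa})$, where $\kappa=\lambda_{2s}/\Lambda_2$.

Both ratios can be poor. When the atoms share a common direction, $\Lambda_s$ can be of order $s$, and the first ratio vanishes even for constant $\lambda_s$. The second ratio is at most $\lambda_{2s}^2$. To our knowledge, no hardness result shows how much of this loss is necessary.

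We resolve this question, including the leading constant for large $s$. We replace the objective by a surrogate in which each atom is fractionally available to each data point, and a coefficient pays for the variance of rounding that fraction. The surrogate can be rounded almost without loss for arbitrary atoms. Conditioning enters only when we compare the surrogate with the optimum, and there we need only lower bounds on eigenvalues.

Our contributions are the following.

- We give a polynomial-time algorithm with ratio at least $(1-1/e)\lambda_s/(1+\lambda_s)$ for every $s$. This is linear in the restricted eigenvalue and independent of $\Lambda_s$.
- We sharpen the ratio to $(1-o(1))\lambda_s/(1+\lambda_s-\lambda_{2s})$ as $s\to\infty$, in time $n^{O(s)}$ times a polynomial. For every $r\gg s$, polynomial time suffices if $\lambda_{2s}$ is replaced by $\lambda_r$.
- We prove that improving either of these sharpened ratios by any constant is NP-hard for all large $s$.
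- In particular, under the promise $\lambda_{2s}\ge\lambda$, the approximation threshold tends to exactly $\lambda$. Under the weaker promise $\lambda_s\ge\lambda$, it tends to $\lambda/(1+\min\{\lambda,1-\lambda\})$.

## 2 Preliminaries

Let $A$ be a matrix whose $n$ columns, the *atoms*, have unit norm. Let $y_1,\dots,y_m$ be the data points. We take $C=A^\top A$ and $b_t=A^\top y_t$, with rational entries, as the input. For $Z\subseteq[n]$, let $C_Z$ be the principal submatrix on $Z$ and $\mathbf 1_Z$ the indicator vector. Unmarked norms are Euclidean for vectors and spectral for matrices. Define
$$c_s=\frac{\mathbb E\min\{\mathrm{Poi}(s),s\}}{s}=1-\frac{s^se^{-s}}{s!}\ge1-\frac1e,\qquad \theta=2\sqrt{\frac{\ln s}{s}}.$$

**Restricted eigenvalues.** We write $\lambda_r=\min_{1\le|Z|\le r}\lambda_{\min}(C_Z)$, so that $1=\lambda_1\ge\lambda_2\ge\dots\ge0$. For $r\ge n$ we have $\lambda_r=\lambda_{\min}(C)$. We assume $\lambda_s>0$, since our guarantees are otherwise trivial. The next lemma records two standard sampling facts. The second is a form of the transfer principle of Oliveira (2016).

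**Lemma 1.** *(i) For $s\ge2$, $\lambda_{2s}\ge2\lambda_s-1-\frac1{s-1}$. (ii) For $r\ge2$, $\mu\le\lambda_r$ and every $v\in\mathbb R^n$,*
$$v^\top(C-\mu I)v\ge-\frac{\|v\|_1^2}{r-1}.$$

**Perspective function.** For $z\in[0,1]^n$, let $p(\beta,z)=\sum_j\beta_j^2/z_j$. A term with $z_j=0$ is $0$ if $\beta_j=0$ and $+\infty$ otherwise. This function is jointly convex. If $\sum_jz_j\le s$, then $z_j\le1$ and Cauchy–Schwarz give
$$\|\beta\|^2\le p(\beta,z),\qquad\|\beta\|_1^2\le s\,p(\beta,z).\tag{1}$$

**2-to-1 games.** A game consists of a bipartite multigraph on $(U,V)$, alphabets $\Sigma_U,\Sigma_V$, and a map $\pi_e:\Sigma_U\to\Sigma_V$ for each edge. Under each map, every label has at most two preimages. A labeling $\sigma$ satisfies $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma(v)$. The *value* is the largest fraction of edges that one labeling satisfies. We use the following theorem (Dinur et al., 2018; Barak et al., 2019; Khot et al., 2023).

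>For every $\delta>0$ there are alphabets of constant size for which it is NP-hard to distinguish 2-to-1 games of value at least $1-\delta$ from those of value at most $\delta$.

## 3 Proposed Approach

**Problem setup:** Fix $1\le s\le k$. A code $\xi\in\mathbb R^n$ for $y_t$ explains the energy
$$g_t(\xi)=\|y_t\|^2-\|y_t-A\xi\|^2=2b_t^\top\xi-\xi^\top C\xi.$$
Let $f_t(Z)$ be the maximum of $g_t$ over codes supported on $Z$. Dictionary selection is the problem
$$\mathrm{OPT}=\max_{D\subseteq[n],\,|D|\le k}\ \sum_{t=1}^m\ \max_{Z\subseteq D,\,|Z|\le s}f_t(Z).\tag{2}$$
Our algorithms output a dictionary $D$ together with $s$-sparse codes $\xi_t$ supported in $D$. The value of the output is $\sum_tg_t(\xi_t)$.

### 3.1 Dictionary Selection via Distributions over Supports

We first let each data point choose a distribution over supports of size at most $s$:
$$\begin{aligned}\max_{\nu\ge0,\ x\in[0,1]^n}\ &\sum_t\sum_{|Z|\le s}\nu_{t,Z}f_t(Z)\\ \text{s.t.}\quad&\sum_Z\nu_{t,Z}=1\ \ \forall t,\qquad\sum_{Z\ni j}\nu_{t,Z}\le x_j\ \ \forall t,j,\qquad\sum_jx_j\le k.\end{aligned}\tag{3}$$
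This linear program has value at least OPT. Its value need not survive rounding. The atoms of a support may be valuable only together, because they cancel one another's irrelevant components, and a sampled dictionary rarely contains a whole support. We therefore retain only the mean code of each data point.

### 3.2 Perspective Reformulation of (3)

A point $w=(x,z,\beta)$, with $z_t,\beta_t\in\mathbb R^n$ for $t\in[m]$, is *feasible* if
$$0\le z_{tj}\le x_j\le1,\qquad\sum_jx_j\le k,\qquad\sum_jz_{tj}\le s,\qquad p_t:=p(\beta_t,z_t)<\infty.$$
For $\mu\in[0,1)$, define the surrogate
$$J_\mu(w)=\sum_tJ_{\mu,t},\qquad J_{\mu,t}=2b_t^\top\beta_t-\beta_t^\top(C-\mu I)\beta_t-p_t.\tag{4}$$
It is nondecreasing in $\mu$, and $J_0$ is concave.

Write $Q_t=\beta_t^\top(C-\mu I)\beta_t$. By (1) and $C\succeq0$, we have $Q_t+p_t\ge(1-\mu)p_t$. To *normalize* $w$ for $\mu$, we multiply each $\beta_t$ by the scalar that maximizes $J_{\mu,t}$. After normalization,
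$$J_{\mu,t}=Q_t+p_t\ge(1-\mu)p_t\ge0.\tag{5}$$

Given a solution $(\nu,x)$ of (3), let $\beta_t^Z$ attain $f_t(Z)$. The *mean point* of $(\nu,x)$ is $(x,z,\beta)$, where $z_t=\sum_Z\nu_{t,Z}\mathbf 1_Z$ and $\beta_t=\sum_Z\nu_{t,Z}\beta_t^Z$. Set
$$\alpha(\mu)=\frac{\lambda_s}{1+\lambda_s-\mu}.$$
For $\mu\le\lambda_s$ we have $\alpha(\mu)\ge\mu$.

**Lemma 2.** *Let $\mu\in[0,1)$ and $\mu\le\lambda_{2s}$. The mean point of a solution of (3) with value $L$ is feasible. After normalization for $\mu$, it satisfies $J_\mu\ge\alpha(\mu)L$.*

We use two rounding procedures.

- **Round-A** makes $k$ independent draws. Each draw yields atom $j$ with probability $x_j/k$, and nothing with the remaining probability. The drawn atoms form $D$. A draw of $j$ is a *hit* for $t$ with probability $z_{tj}/x_j$, and this hit carries the vector $(\beta_{tj}/z_{tj})e_j$. Other draws are independently declared hits carrying $0$, so that each draw is a hit with total probability $s/k$. The code $\xi_t$ is the sum of the vectors carried by the first $s$ hits, or by all hits if there are fewer.
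- **Round-B** puts each $j$ in $D$ independently with probability $(1-\theta)x_j$. For each $t$, it puts each $j\in D$ in $R_t$ independently with probability $z_{tj}/x_j$. It sets $\xi_t=\sum_{j\in R_t}(\beta_{tj}/z_{tj})e_j$. If $|R_t|>s$, it resets $\xi_t$ to $0$. If $|D|>k$, it returns the empty solution.

**Lemma 3.** *If $w$ is normalized for $0$, then Round-A has expected value at least $c_sJ_0(w)$.*

**Lemma 4.** *Let $s\ge2$ and $\theta\le1/2$, and let $w=(x,z,\beta)$ be normalized for some $\mu\in[0,1-\theta]$. Define $\beta'_{tj}=z_{tj}b_{tj}/(s+1)$. Apply Round-B to $w$, and apply Round-A to $(x,z,\beta')$ normalized for $0$. The better of the two solutions has expected value at least $(1-2\theta)J_\mu(w)$.*

Lemmas 1–4 are proved in Appendix B.

**Remark 1.** Lemmas 3 and 4 use no eigenvalue assumption. Independent sampling adds the variance $p_t-\|\beta_t\|^2$, which involves only the diagonal of $C$. This is why $\Lambda_s$ never appears.

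### 3.3 Computationally Efficient Maximization of (4)

Program (3) has $n^{O(s)}$ variables per data point. We can avoid it by working with (4) directly, although $J_\mu$ need not be concave when $\mu>\lambda_{\min}(C)$. Start from $w^0=0$. Let $w^{i+1}$ be a solution of
$$\max_{w\text{ feasible}}\ J_\mu(w)-\mu\sum_t\|\beta_t-\beta_t^i\|^2,\tag{6}$$
normalized for $\mu$. The objective of (6) is concave, because the two terms $\mu\|\beta_t\|^2$ cancel.

**Lemma 5.** *Let $s\ge2$, $\theta\le1/2$ and $r\ge2s$. Let $\mu\in[0,1)$ with $\mu\le\lambda_r$. Then, for $N=\lceil\theta^{-1}\ln\theta^{-1}\rceil$,*
$$J_\mu(w^N)\ge\Big(1-9\theta-\frac{8s}{r-1}\Big)\alpha(\mu)\,\mathrm{OPT}.$$

The proof, in Appendix B, uses Lemma 1(ii) to bound how far $J_\mu$ is from being concave.

## 4 Algorithm Details

Algorithm 1 combines these steps. It does not need to know any restricted eigenvalue.

> **Algorithm 1: `PerSel`**
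>
> **Input:** $C$, $b_1,\dots,b_m$, sparsity $s$, dictionary size $k$.
>
> 1. Maximize $J_0$ over feasible points and apply Round-A.
> 2. **If** $s\ge2$ and $\theta\le1/2$:
>    - (a) For each $\mu\in\{0,\theta,2\theta,\dots\}\cap[0,1-\theta]$, run $N$ steps of (6) and round as in Lemma 4.
>    - (b) *(Optional.)* Solve (3), normalize its mean point for $1-\theta$, and round as in Lemma 4.
> 3. **Return** the best of these solutions and the empty solution.

**Theorem 1.** *Let* ALG *be the expected value of the output of `PerSel`. Without Step 2(b), it satisfies*

*(i) for every $s\ge1$,*
$$\mathrm{ALG}\ge c_s\,\frac{\lambda_s}{1+\lambda_s}\,\mathrm{OPT};$$

*(ii) for every $s\ge2$ and every $r\ge2s$,*
$$\mathrm{ALG}\ge\Big(1-13\theta-\frac{8s}{r-1}\Big)\frac{\lambda_s}{1+\lambda_s-\lambda_r}\,\mathrm{OPT}.$$

*With Step 2(b), it also satisfies*

*(iii) for every $s\ge2$,*
$$\mathrm{ALG}\ge(1-3\theta)\,\frac{\lambda_s}{1+\lambda_s-\lambda_{2s}}\,\mathrm{OPT}.$$

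The proof is in Appendix B.

**Computation Cost.** Steps 1 and 2(a) solve $O(s)$ second-order cone programs in $O(mn)$ variables. Their running time is therefore polynomial in the input size, for all $s$ and $k$. We treat these programs as solved exactly; polynomial precision makes the relative error arbitrarily small. Step 2(b) takes $n^{O(s)}$ times a polynomial.

## 5 Optimality of the Guarantees

By Lemma 1(i), the pair $(\lambda_s,\lambda_{2s})$ lies within $O(1/s)$ of the region
$$\mathcal R=\big\{(\lambda,\mu):\ 0<\lambda\le1,\ \ \max\{0,2\lambda-1\}\le\mu\le\lambda\big\}.$$
We show that Theorem 1 is asymptotically optimal throughout this region. The reduction starts from games with small overlaps.

**Lemma 6.** *For every $\delta\in(0,1)$ there is an integer $\Delta$ with the following property. For every $\gamma\in(0,1)$ and every sufficiently large constant $s$, it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$ among 2-to-1 games on simple graphs with $|V|\ge s$ in which:*

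1. *every $v\in V$ has degree $\Delta$ and every $u\in U$ has degree $d$, where $1/\gamma\le d\le s\le(1+\gamma)d$;*
2. *two distinct labels of $u\in U$ have the same image on at most $\gamma d$ edges at $u$;*
3. *two distinct vertices of $U$ have at most $\gamma d/|\Sigma_V|$ common neighbors.*

**Theorem 2.** *Let $(\lambda,\mu)\in\mathcal R$ be rational with $\lambda<1$, and let $\varepsilon>0$. For every sufficiently large constant $s$, it is NP-hard to approximate (2) within*
$$\frac{\lambda}{1+\lambda-\mu}+\varepsilon$$
*on instances with $\lambda_s\ge\lambda$ and $C\succeq\mu I$.*

Both proofs are in Appendix B. The condition $C\succeq\mu I$ gives $\lambda_r\ge\mu$ for all $r$, so Theorem 2 matches both (ii) and (iii) of Theorem 1. The ratio $\lambda/(1+\lambda-\mu)$ is nondecreasing in each argument. The two theorems therefore give the threshold.

**Corollary 1.** *Let $\rho_s(\lambda,\mu)$ be the supremum of the ratios achievable in expectation in randomized polynomial time, for fixed $s$, on instances with $\lambda_s\ge\lambda$ and $\lambda_{2s}\ge\mu$. Unless $\mathrm{NP}=\mathrm{RP}$, every rational $(\lambda,\mu)\in\mathcal R$ satisfies*
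$$\lim_{s\to\infty}\rho_s(\lambda,\mu)=\frac{\lambda}{1+\lambda-\mu}.$$

Taking $\mu=\lambda$ gives the threshold $\lambda$ under the promise $\lambda_{2s}\ge\lambda$. Taking $\mu=\max\{0,2\lambda-1\}$ and using Lemma 1(i) gives the threshold $\lambda/(1+\min\{\lambda,1-\lambda\})$ under the promise $\lambda_s\ge\lambda$. For $\lambda\le1/2$, Step 1 alone attains the latter.

## 6 Conclusion

For large sparsity, the approximation threshold of dictionary selection is $\lambda_s/(1+\lambda_s-\lambda_{2s})$. The quadratic dependence on the smallest eigenvalue and the dependence on the largest one can both be removed, and the remaining loss is unavoidable.

Two finer questions are left open. We have not determined the exact threshold for each small $s$. We also do not know whether Theorem 1(iii), at order exactly $2s$, can be achieved in time polynomial in $s$.

---

# Supplementary Material

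## A Organization of Appendix

Appendix B proves all results in the order in which they were stated. Appendix C discusses related problems and the origins of the techniques.

## B Theoretical Results

### Proof of Lemma 1

(i) Let $v$ be $2s$-sparse, and pad its support with zero coordinates to size $2s$. Put $o=v^\top(C-I)v$. Let $\hat v$ be the restriction of $v$ to a uniformly random $s$-subset of these coordinates. Then
$$0\le\mathbb E\,\hat v^\top(C-\lambda_sI)\hat v=\tfrac12(1-\lambda_s)\|v\|^2+\tfrac{s-1}{2(2s-1)}\,o.$$
Hence $v^\top Cv=\|v\|^2+o\ge\big[1-(2+\frac1{s-1})(1-\lambda_s)\big]\|v\|^2$, which implies the claim.

(ii) We may take $\mu=\lambda_r$ and $v\ne0$. Let $\hat v$ be the average of $r$ independent vectors, each equal to $\|v\|_1\operatorname{sign}(v_j)e_j$ with probability $|v_j|/\|v\|_1$. Since $\hat v$ is $r$-sparse,
$$0\le\mathbb E\,\hat v^\top(C-\mu I)\hat v=\big(1-\tfrac1r\big)v^\top(C-\mu I)v+\tfrac{1-\mu}{r}\|v\|_1^2.\qquad\square$$

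### Proof of Lemma 2

Fix $t$ and drop it from the notation. Let $Z\sim\nu_t$, and set
$$F=\mathbb Ef(Z),\qquad\bar p=\mathbb E\|\beta^Z\|^2,\qquad B=C-\mu I.$$
Optimality of $\beta^Z$ gives $f(Z)=b^\top\beta^Z=(\beta^Z)^\top C\beta^Z\ge\lambda_s\|\beta^Z\|^2$. Thus $b^\top\beta=F$ and $\bar p\le F/\lambda_s$.

Since $\beta_j^Z=0$ unless $j\in Z$, Cauchy–Schwarz gives $\beta_j^2\le z_j\mathbb E(\beta_j^Z)^2$. Therefore $p(\beta,z)\le\bar p$. Together with the constraints of (3), this shows that the mean point is feasible.

Let $Z'$ be an independent copy of $Z$. The vector $\beta^Z-\beta^{Z'}$ is $2s$-sparse, so
$$0\le\tfrac12\mathbb E(\beta^Z-\beta^{Z'})^\top B(\beta^Z-\beta^{Z'})=F-\mu\bar p-\beta^\top B\beta.$$
It follows that
$$\beta^\top B\beta+p(\beta,z)\le F+(1-\mu)\bar p\le F/\alpha(\mu).$$
Multiplying $\beta$ by $\alpha=\alpha(\mu)$ therefore gives $J_{\mu,t}\ge2\alpha F-\alpha F=\alpha F$. Normalization does at least as well. Summing over $t$ proves the lemma. $\square$

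### Proof of Lemma 3

The output is always feasible. Fix $t$. The number $H$ of retained hits is distributed as $\min\{\mathrm{Bin}(k,s/k),s\}$.

Given $H$, the retained vectors are independent and identically distributed. Each equals $(\beta_{tj}/z_{tj})e_j$ with probability $z_{tj}/s$, and $0$ with the remaining probability. Such a vector $X$ has $\mathbb EX=\beta_t/s$ and $\mathbb EX^\top CX=p_t/s$. Hence
$$\mathbb Eg_t(\xi_t)=\frac{\mathbb EH}{s}\,(2b_t^\top\beta_t-p_t)-\frac{\mathbb EH(H-1)}{s^2}\,\beta_t^\top C\beta_t\ge\frac{\mathbb EH}{s}J_{0,t},$$
where we used $H\le s$ and $C\succeq0$.

For a concave function $\phi$ on the nonnegative integers and $a\in[0,1]$,
$$\mathbb E\phi(\mathrm{Poi}(a))\le\phi(0)+a(\phi(1)-\phi(0))=\mathbb E\phi(\mathrm{Ber}(a)).$$
Replacing the $k$ Bernoulli variables by Poisson variables one at a time gives $\mathbb EH\ge sc_s$. Finally, $J_{0,t}\ge0$ by (5), so we can sum over $t$. $\square$

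### Proof of Lemma 4

Write $J=J_\mu(w)$, $P=\sum_tp_t$ and $S=\sum_{t,j}z_{tj}b_{tj}^2$. By (5), $P\le J/\theta$. The assumptions imply $s\ge16\ln s>11$, and hence $\theta s=2\sqrt{s\ln s}\ge8$.

*Case 1: $S\ge2(s+1)J$.* We have
$$\sum_tb_t^\top\beta'_t=\frac{S}{s+1},\qquad\sum_tp(\beta'_t,z_t)=\frac{S}{(s+1)^2}.$$
Since $|C_{ij}|\le1$, (1) gives $\beta_t'^\top C\beta'_t\le\|\beta'_t\|_1^2\le s\,p(\beta'_t,z_t)$. Thus $J_0(x,z,\beta')\ge S/(s+1)\ge2J$. By Lemma 3, Round-A has expected value at least $2c_sJ\ge J$.

*Case 2: $S<2(s+1)J$.* Let $\xi_t$ be the code of Round-B before any reset. Its coordinates are independent, with
$$\mathbb E\xi_t=(1-\theta)\beta_t,\qquad\mathbb E\|\xi_t\|^2=(1-\theta)p_t.$$
Since $C$ has unit diagonal,
$$\mathbb Eg_t(\xi_t)=(1-\theta)\big[2b_t^\top\beta_t-p_t-(1-\theta)(\beta_t^\top C\beta_t-\|\beta_t\|^2)\big]\ge(1-\theta)J_{\mu,t}.$$
The inequality uses $C\succeq0$ and $\mu\le1-\theta$.

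Let $\mathcal F_t$ be the event that $|R_t|>s$ or $|D|>k$. A sum of independent Bernoulli variables with mean at most $(1-\theta)a$ reaches $a$ with probability at most $e^{-\theta^2a/2}$, by the Chernoff bound. Therefore
$$\Pr(\mathcal F_t\mid j\in R_t)\le\Pr(|R_t\setminus\{j\}|\ge s)+\Pr(|D\setminus\{j\}|\ge k)\le2s^{-2}.$$
A reset loses $g_t(\xi_t)\le2\sum_j|b_{tj}\xi_{tj}|$. Moreover, $2|b_{tj}\beta_{tj}|\le z_{tj}b_{tj}^2+\beta_{tj}^2/z_{tj}$. The total expected loss is thus at most
$$\frac2{s^2}\sum_{t,j}2|b_{tj}\beta_{tj}|\le\frac{2(S+P)}{s^2}\le\frac{2(2s+2+1/\theta)}{s^2}J\le\frac8sJ\le\theta J.$$
So Round-B has expected value at least $(1-2\theta)J$. $\square$

### Proof of Lemma 5

Put $\eta=s/(r-1)$ and $J^i=J_\mu(w^i)$. The point $w^i$ has zero penalty in (6), so $0=J^0\le J^1\le\cdots$. We may therefore assume $8\eta+9\theta<1$.

Lemma 1(ii) and (1) give $Q_t\ge-\eta p_t$. By (5), every normalized point then satisfies
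$$\sum_tp_t\le\frac{J_\mu}{1-\eta}\le2J_\mu.\tag{7}$$

Since $\mu\le\lambda_r\le\lambda_{2s}$, Lemma 2 provides a normalized point $w^*$ with $J^*:=J_\mu(w^*)\ge\alpha(\mu)\mathrm{OPT}$. If $J^N\ge J^*$, we are done. Otherwise $J^i\le J^*$ for all $i\le N$.

Fix $i<N$ and let $v_t=\beta_t^*-\beta_t^i$. By (1) and (7),
$$\sum_t\|v_t\|^2\le2\sum_t(p_t^*+p_t^i)\le8J^*,\qquad\sum_t\|v_t\|_1^2\le8sJ^*.$$
Consider the feasible point $\tilde w=(1-\theta)w^i+\theta w^*$. Convexity of $p$, expansion of the quadratic term, and Lemma 1(ii) give
$$\begin{aligned}J_\mu(\tilde w)&\ge(1-\theta)J^i+\theta J^*+\theta(1-\theta)\sum_tv_t^\top(C-\mu I)v_t\\&\ge(1-\theta)J^i+\theta(1-8\eta)J^*.\end{aligned}$$
The penalty of $\tilde w$ in (6) is at most $8\theta^2J^*$. Hence
$$J^{i+1}\ge(1-\theta)J^i+\theta(1-8\eta-8\theta)J^*.$$
Since $(1-\theta)^N\le\theta$, we obtain $J^N\ge(1-\theta)(1-8\eta-8\theta)J^*\ge(1-8\eta-9\theta)J^*$. $\square$

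### Proof of Theorem 1

(i) Lemma 2 gives $\max J_0\ge\alpha(0)\mathrm{OPT}$. A maximizer is normalized, so Lemma 3 applies.

For (ii) and (iii), we may assume that the leading factor is positive. In particular, $\theta\le1/2$. For $0\le\mu\le\mu'\le\lambda_s$, the denominator of $\alpha(\mu')$ is at least $1$, so
$$\alpha(\mu)\ge\frac{\alpha(\mu')}{1+\mu'-\mu}\ge(1-(\mu'-\mu))\,\alpha(\mu').\tag{8}$$

(ii) Some grid value satisfies $\lambda_r-2\theta\le\mu\le\lambda_r$. Lemmas 4 and 5 and (8) give
$$\mathrm{ALG}\ge(1-2\theta)\Big(1-9\theta-\frac{8s}{r-1}\Big)(1-2\theta)\,\alpha(\lambda_r)\mathrm{OPT},$$
which implies the claim.

(iii) Let $\mu=\min\{\lambda_{2s},1-\theta\}$. By Lemma 2 and (8), some rescaling of the mean point satisfies
$$J_{1-\theta}\ge J_\mu\ge(1-\theta)\alpha(\lambda_{2s})\mathrm{OPT}.$$
Normalization for $1-\theta$ does at least as well. Lemma 4 loses a further factor $1-2\theta$. $\square$

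### Proof of Lemma 6

Set $\Delta=\lceil2/\delta^2\rceil$. Start with a hard 2-to-1 game whose value is either at least $1-\delta$ or at most $\delta^2/4$. We apply three transformations. Each preserves the 2-to-1 property. None decreases the value, because new vertices can inherit the labels of the old ones.

*Step 1: constant degrees.* We use expanders as in Moshkovitz and Raz (2010). Choose one side, with alphabet $\Sigma$. Replace each of its vertices $w$ by $\deg(w)$ copies. Join the old edges at $w$ to these copies by a $d_0$-regular bipartite expander with normalized second singular value at most $\zeta$. Explicit such multigraphs exist in every size, with $d_0$ depending only on $\zeta$. Each old edge thus becomes $d_0$ edges with the same constraint.

Fix a labeling of the new game. Let $a_\ell$ be the fraction of copies of $w$ labeled $\ell$. Let $a'_\ell$ be the fraction of old edges at $w$ that the label $\ell$ would satisfy. By the expander mixing lemma, the satisfied fraction of new edges at these copies is at most
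$$\sum_\ell(a_\ell a'_\ell+\zeta)\le\max_\ell a'_\ell+\zeta|\Sigma|.$$
So the value grows by at most $\zeta|\Sigma|$. Apply this to $U$ and then to $V$, with $\zeta$ small. The result has constant degrees $d_0^2$ and $d_0$, and soundness $\delta^2/2$.

*Step 2: smoothness.* We add unprojected coordinates as in Khot (2002). Let $T=\lceil1/\gamma\rceil$. The new left vertices are the tuples in $U^T$, with labels in $\Sigma_U^T$. For each $i\in[T]$ and each edge $e=(u_i,v)$, join $(u_1,\dots,u_T)$ to the new right vertex $(i,(u_h)_{h\ne i},v)$. The constraint applies $\pi_e$ to coordinate $i$ and keeps the other coordinates.

For fixed $i$ and $(u_h)_{h\ne i}$, the edges form a copy of the old graph. A labeling satisfies such an edge only if its $i$-th coordinates satisfy the old edge. Soundness is therefore preserved.

Two distinct labels can have the same image only on edges whose index $i$ is the unique coordinate where they differ. These are a $1/T$ fraction of the edges at a vertex. The new game has constant left and right degrees, which we call $d_L$ and $d_R$. From now on, $\Sigma_V$ is its right alphabet.

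*Step 3: right degree and common neighbors.* Let $M=\lceil|\Sigma_V|/\gamma\rceil$. Replace each left vertex $u$ by copies $(u,i,c)$, with $i\in[\Delta]$ and $c\in[M]$. The new right vertices are all tuples
$$(v,e_1,c_1,\dots,e_\Delta,c_\Delta),$$
where each $e_i=(u_i,v)$ is an edge at $v$ and $c_i\in[M]$. Join this tuple to each $(u_i,i,c_i)$ with the constraint $\pi_{e_i}$.

The graph is simple. Its right degree is $\Delta$, and its left degree is the constant $d_1=d_L(d_RM)^{\Delta-1}$. Each old edge at $u$ occurs equally often at $(u,i,c)$, so property 2 holds. Distinct vertices $(u,i,c)$ and $(u',i',c')$ have no common neighbor if $i=i'$. If $i\ne i'$, a common neighbor must have $c_{i'}=c'$, so there are at most $d_1/M$ of them. This is property 3.

For soundness, fix the left labels and an old right vertex $v$. Choose a uniformly random tuple over $v$. Let $X_\tau$ be the fraction of its $\Delta$ edges on which the left label maps to $\tau$, and let $\bar x_{v,\tau}=\mathbb EX_\tau$. The $\Delta$ positions of the tuple are independent, so
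$$\mathbb E\big(\max_\tau X_\tau\big)^2\le\mathbb E\sum_\tau X_\tau^2\le\frac1\Delta+\sum_\tau\bar x_{v,\tau}^2\le\frac1\Delta+\max_\tau\bar x_{v,\tau}.$$
Give each old $u$ the label of a random copy, and each old $v$ a label maximizing $\bar x_{v,\tau}$. Soundness of the old game shows that $\max_\tau\bar x_{v,\tau}$ has average at most $\delta^2/2$ over $v$. By Jensen's inequality, the new value is at most $\sqrt{1/\Delta+\delta^2/2}\le\delta$.

Finally, replace each right vertex by $\lfloor s/d_1\rfloor$ identical copies. This preserves the value and properties 2 and 3. The left degree becomes $d=d_1\lfloor s/d_1\rfloor$, which satisfies property 1 for all large $s$. Taking two disjoint copies of the game ensures $|V|\ge2d\ge s$. $\square$

### Proof of Theorem 2

Put $a=1-\mu$ and $q=\lambda-\mu$. Since $(\lambda,\mu)\in\mathcal R$,
$$a-q=1-\lambda,\qquad0\le q\le1-\lambda,\qquad0<a\le1.$$
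Take a game from Lemma 6. We choose $\delta$ first, then $\gamma$, then $s$. Below, $o(1)$ denotes a quantity that tends to $0$ with $\gamma$ when $\lambda,\mu,\delta$ are fixed, uniformly over $s$ and the game. Since $\Delta$ does not depend on $\gamma$, the numbers
$$\omega=4\Delta^2\gamma,\qquad\chi=\frac{4\omega}{1-\lambda}$$
are $o(1)$.

*1. Construction.* The atoms are indexed by $V\times\Sigma_V$, and $k=|V|$. For $u\in U$ and $\ell\in\Sigma_U$, define
$$W_u=\{(v,\tau):v\sim u,\ \tau\in\Sigma_V\},\qquad B_{u,\ell}=\{(v,\pi_{uv}(\ell)):v\sim u\}\subseteq W_u.$$
We call the sets $B_{u,\ell}$ *blocks*. Each has size $d$. Lemma 6 and the 2-to-1 property give the following facts.

- Each atom lies in exactly $\Delta$ sets $W_u$.
- Each atom lies in at most two blocks of any one $u$, and so in at most $2\Delta$ blocks.
- Two distinct sets $W_u$ share at most $\gamma d$ atoms, and so do two distinct blocks.

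There is one data point for each $u\in U$, with $b_u=\mathbf 1_{W_u}$. Define
$$K=\frac1d\sum_{\text{blocks }B}\mathbf 1_B\mathbf 1_B^\top,\qquad\Gamma=\frac1d\sum_u\mathbf 1_{W_u}\mathbf 1_{W_u}^\top,\qquad G=\mu I+a(I-K)^2+q\Gamma.$$
Clearly $G\succeq\mu I$. We can also write
$$G=I-aK+q\Gamma+aE,\qquad E=K^2-K=\frac1{d^2}\sum_{B\ne B'}|B\cap B'|\,\mathbf 1_B\mathbf 1_{B'}^\top.\tag{9}$$
Every entry of $E$ lies in $[0,\omega/d]$. Also $K_{jj}\le2\Delta/d\le\omega/2$ and $\Gamma_{jj}=\Delta/d\le\omega/4$. Since $d\ge2$, it follows that $|G_{jj}-1|\le\omega$.

Let $\Psi$ be the diagonal matrix with $\Psi_{jj}=1+\chi-G_{jj}\in[\chi-\omega,\chi+\omega]$, and set
$$C=\frac{G+\Psi}{1+\chi}.$$
This matrix is rational and positive definite, and has unit diagonal. The instance is realized by $A=C^{1/2}$ and $y_u=C^{-1/2}b_u$.

*2. Eigenvalues.* Since $\chi(1-\mu)\ge\omega$, we have $C\succeq\frac{\mu+\chi-\omega}{1+\chi}I\succeq\mu I$.

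To bound $\lambda_s$, obtain $K^0$ and $\Gamma^0$ from $K$ and $\Gamma$ by replacing every nonzero entry by $1/d$. If atoms $i$ and $j$ lie in $h\ge1$ common blocks, then $(K-K^0)_{ij}=(h-1)/d\le\binom h2/d$. The $i$-th row sum of $K-K^0$ is therefore at most
$$\frac1d\sum_{\{B,B'\}:\ B\ne B',\ i\in B\cap B'}|B\cap B'|\le2\Delta^2\gamma=\frac\omega2.$$
This matrix is symmetric and nonnegative, so $\|K-K^0\|\le\omega/2$. The same argument gives $\|\Gamma-\Gamma^0\|\le\omega/8$.

Every block lies inside some $W_u$. The entries of $q\Gamma^0-aK^0$ thus belong to $\{0,\ q/d,\ -(1-\lambda)/d\}$, and all have absolute value at most $(1-\lambda)/d$. For $|Z|\le s\le(1+\gamma)d$, (9) now gives
$$\lambda_{\min}(G_Z)\ge1-(1-\lambda)(1+\gamma)-\frac\omega2-\frac\omega8-2\omega\ge\lambda-3\omega.$$
Consequently,
$$\lambda_s\ge\frac{\lambda-4\omega+\chi}{1+\chi}=\lambda.$$

*3. A local estimate.* Fix $u$ and $Y\subseteq W_u$ with $|Y|=\varphi d\le s$. We claim that, for every atom $j$,
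$$(C\mathbf 1_Y)_j=\mathbf 1[j\in Y]+q\varphi\,\mathbf 1[j\in W_u]-a\sum_{\ell:\,j\in B_{u,\ell}}\frac{|B_{u,\ell}\cap Y|}{d}+o(1).\tag{10}$$
The displayed terms come from the identity in (9) and from the summands of $\Gamma$ and $K$ that belong to $u$. At most $3\Delta$ other summands involve $j$. Each corresponds to a subset of some $W_{u'}$ with $u'\ne u$, and so contributes at most $\gamma$ in absolute value. The matrices $E$ and $\Psi$ contribute at most $2\omega$ and $\chi+\omega$. Dividing by $1+\chi$ changes the resulting bounded quantity by $o(1)$. This proves (10).

*4. Completeness.* Suppose that $\sigma$ satisfies at least a $1-\delta$ fraction of the edges. Take $D=\{(v,\sigma(v)):v\in V\}$.

For a given $u$, let $Y=B_{u,\sigma(u)}\cap D$. Then $\varphi=|Y|/d$ is the fraction of satisfied edges at $u$. By Markov's inequality, $\varphi\ge1-\sqrt\delta$ for at least a $1-\sqrt\delta$ fraction of the vertices $u$.

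For such a vertex, keep only the term $\ell=\sigma(u)$ of the sum in (10). This gives
$$\mathbf 1_Y^\top C\mathbf 1_Y\le|Y|\big(1-(1-\lambda)\varphi+o(1)\big)\le|Y|\big(\lambda+\sqrt\delta+o(1)\big).$$
The best multiple of $\mathbf 1_Y$ shows that $f_u(Y)\ge|Y|^2/(\mathbf 1_Y^\top C\mathbf 1_Y)$. Hence
$$\frac{\mathrm{OPT}}{d|U|}\ge\frac{(1-\sqrt\delta)^2}{\lambda+\sqrt\delta+o(1)}.\tag{11}$$

*5. Soundness.* Suppose that the game has value at most $\delta$, and let $|D|\le|V|$. Define
$$D_v=\{\tau:(v,\tau)\in D\},\qquad\psi_u=\max_\ell\frac{|B_{u,\ell}\cap D|}{d}.$$
Label each $u$ by a maximizer $\ell_u$. Label each $v$ uniformly at random from $D_v$, or arbitrarily if $D_v$ is empty.

For a uniformly random edge $(u,v)$, let $X$ indicate that $\pi_{uv}(\ell_u)\in D_v$. The expected satisfied fraction is at least $\mathbb E[X/|D_v|]$, where $0/0=0$. Thus $\mathbb E[X/|D_v|]\le\delta$. Both endpoints of the edge are uniform, so $\mathbb E|D_v|\le1$ and $\mathbb EX=\mathbb E_u\psi_u$. By Cauchy–Schwarz,
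$$\mathbb E_u\psi_u\le\sqrt{\mathbb E[X/|D_v|]\cdot\mathbb E|D_v|}\le\sqrt\delta.\tag{12}$$

Now fix $u$ and any $Z\subseteq D$ with $|Z|\le s$. The set $Z$ may contain atoms outside $W_u$. Put $Y=Z\cap W_u$ and $\varphi=|Y|/d\le1+\gamma$. The restriction of $b_u$ to $Z$ is $\mathbf 1_Y$.

For $j\in Z$, the two indicators in (10) coincide. The sum in (10) has at most two terms, each at most $\psi_u$. Therefore
$$C_Z\mathbf 1_Y=(1+q\varphi)\mathbf 1_Y-h,\qquad\|h\|_\infty\le2\psi_u+o(1).$$
Using $\|C_Z^{-1}\|\le1/\lambda$, we obtain
$$f_u(Z)=\mathbf 1_Y^\top C_Z^{-1}\mathbf 1_Y=\frac{|Y|+\mathbf 1_Y^\top C_Z^{-1}h}{1+q\varphi}\le\frac{\varphi d}{1+q\varphi}+\frac{s\,(2\psi_u+o(1))}{\lambda}.$$
The function $\varphi/(1+q\varphi)$ is increasing. Averaging over $u$ and applying (12) gives
$$\frac{\mathrm{OPT}}{d|U|}\le\frac1{1+q}+\frac{2\sqrt\delta}{\lambda}+o(1).\tag{13}$$

Choose $\delta$ and then $\gamma$ small enough. The ratio of the bound in (13) to the bound in (11) is then less than
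$$\frac{\lambda}{1+q}+\varepsilon=\frac{\lambda}{1+\lambda-\mu}+\varepsilon.$$
The reduction takes polynomial time for every sufficiently large constant $s$. $\square$

## C Additional Related Works

**Two-stage submodular maximization.** Balkanski et al. (2016), Stan et al. (2017) and Nikolaou et al. (2025) study (2) when every $f_t$ is submodular. Their guarantees do not apply to least squares, where atoms can be complements. The constraints $z_{tj}\le x_j$ and the idea of rounding twice already appear in Balkanski et al. (2016).

**Perspective relaxations.** Perspective terms are an established tool in mixed-integer optimization (Frangioni and Gentile, 2006) and sparse regression (Pilanci et al., 2015; Dong et al., 2015). There they replace a separable quadratic part of the objective to give a convex relaxation. In (4), the perspective term has coefficient one because it pays for rounding variance, and $C-\mu I$ may be indefinite. Iteration (6) is an instance of the concave-convex procedure (Yuille and Rangarajan, 2003). Loh and Wainwright (2015) also use restricted curvature to control nonconvex sparse problems, with statistical error as the criterion.

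**Hardness of sparse approximation.** With orthonormal atoms, (2) contains maximum multi-coverage, which is NP-hard to approximate beyond $c_s$ (Barman et al., 2021). A loss of order $1/\sqrt s$ in Theorem 1(iii) is therefore necessary. That bound tends to $1$ with $s$ and does not reflect conditioning. Foster et al. (2015) prove hardness of variable selection without an eigenvalue promise. Harshaw et al. (2019) prove a value-oracle lower bound for general weakly submodular functions. Theorem 2 concerns explicit least-squares instances with prescribed restricted eigenvalue bounds.
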